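\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}

\def\CC{\mathbb C}
\def\RR{\mathbb R}
\def\ZZ{\mathbb Z}
\def\DD{\mathbb D}
\def\BB{\mathcal B}
\def\EE{\mathcal E}
\def\GG{\mathbf G}
\def\ee{{\rm e}}
\def\one{\mathbf 1}
\def\Lloc{L^2_{\rm loc}}
\def\re{\mathop{\rm Re}\nolimits}
\def\imag{\mathop{\rm Im}\nolimits}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Cumulative energy and the solid signal spaces of $H^\infty$ control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine the solid signal spaces (complex Banach function spaces with
the Fatou property) on which the gain of a continuous-time linear system is its
$H^\infty$ norm. All scalar $H^\infty$ systems are stable on such a space if and only
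if all operator-valued ones are, and if and only if the norm is, up to a constant,
monotone in the cumulative energy of the signal. The gain equals the $H^\infty$ norm
precisely when this constant is $1$ and no delay is a strict contraction. In discrete
time the classification holds for operator-valued systems but fails for scalar ones,
and we find the exact order of the failure. If scalar systems of norm one have gain at
most $K>1$ on Hilbert-space valued signals, then operator-valued systems of norm one
have gain $O(K^{2\alpha(N)})$ over $N$ steps, where $\alpha$ is the inverse Ackermann
function. For every $K>1$ this order is attained, whereas for $K=1$ the gain is at
most $\sqrt{\ee}$.
\end{abstract}

\noindent {\bf 2020 Subject Classification:} 30H05, 46E30, 47A60, 47N70, 93B36, 93D25

\section{Introduction}

The theory of $H^\infty$ control rests on one identity: when inputs and outputs are
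measured in $L^2(0,\infty)$, the gain of a linear time-invariant system is the supremum
norm of its transfer function on the right half-plane $\CC_+$; see
\cite{francis,partington}. Since many disturbances do not have finite energy, the
identity has also been sought for other signal norms. M\"akil\"a, Partington and
Norlander \cite{MPN} studied signals of bounded power from this point of view. Alajyan
and Partington \cite{AP} proved the identity, for operator-valued transfer functions,
on the weighted $L^2$ spaces that correspond to Zen spaces, and went on to study
delay systems. These results treat one family of spaces at a time. Here we ask for
\emph{all} the spaces on which the identity holds, among the solid ones, whose norm
depends only on the modulus of the signal. We also ask whether the passage from scalar
to operator-valued systems, made in \cite{AP} for Zen spaces, is always possible.\\

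In continuous time both questions have a complete answer. Write $y\prec u$ if
\[
\int_0^T|y(t)|^2\,dt\le\int_0^T|u(t)|^2\,dt\qquad\hbox{for all }T>0 .
\]
The input $u$ and output $y$ of a system of $H^\infty$ norm at most one are always
related in this way; this is the inequality behind Robinson's energy delay theorem (see
\cite{EG}). We prove that, up to approximation, it is the only constraint on $|u|$ and
$|y|$, even for scalar systems (Theorem \ref{thm:envelope}). It follows that all scalar
$H^\infty$ systems are stable on a solid space if and only if $y\prec u$ implies
$\|y\|\le C\|u\|$. The best $C$ is then the best constant in the gain inequality, for
scalar and operator-valued systems alike, and the norm is equivalent to a monotone
sublinear functional of $T\mapsto\|u\|_{L^2(0,T)}$ (Theorem \ref{thm:class}). The gain
is exactly the $H^\infty$ norm if and only if $C=1$ and no delay is a strict contraction
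(Theorem \ref{thm:gain}).\\

In discrete time the same criterion is valid for operator-valued systems, but the
scalar systems no longer detect it. For every $K>1$ we construct a space on which each
scalar system has gain between $\|G\|_\infty$ and $K\|G\|_\infty$, even when it acts on
Hilbert-space valued signals, while the diagonal system of pure delays
$\mathop{\rm diag}(1,z,z^2,\dots)$ is unstable. The instability is extremely slow. Over
$N$ time steps the gain has order $K^{2\alpha(N)}$, where $\alpha$ is the inverse
Ackermann function, and we prove that no space with the same $K$ allows faster growth.
At $K=1$ the growth disappears and the gain is at most $\sqrt\ee$. These results make
up Theorem \ref{thm:discrete}.\\

We mention the closest earlier work. If time-varying causal operators are allowed, then
$y\prec u$ is exactly the condition for a contraction to take $u$ to $y$, by Lance's
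interpolation theorem for nest algebras \cite{lance}; the difficulty here lies in time
invariance. Lower bounds for the norms of Fourier multipliers on solid spaces over
$\RR^n$ are studied in \cite{KS}. For algebras $C(\Omega)$, which correspond to
non-causal filters, scalar bounds imply matricial ones on Banach spaces with Pisier's
property $(\alpha)$ \cite{dPR,KLM}. For the disc algebra acting on a Hilbert space they
do not, by Pisier's solution of the Halmos problem \cite{pisier}. Theorem
\ref{thm:discrete} concerns an analogous question for the shift on a lattice, and uses
different methods. Our continuous-time constructions adapt two devices from
engineering, namely pulse compression by chirps \cite{chirp} and frequency-division
multiplexing. In discrete time the inverse Ackermann function arises from a recursion
in which two layers are added at each step, as it does for superconcentrators of
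bounded depth \cite{DDPW}.\\

Time runs through $(0,\infty)$ or $\ZZ_+=\{0,1,2,\dots\}$, and in the second case
integrals are sums. Scalars are complex and Hilbert spaces are separable. A
\emph{signal space} is a non-zero normed space $E$ of measurable functions of time,
with $\|u\|_E=\infty$ for $u\notin E$, such that
\begin{enumerate}[(a)]
\item $|v|\le|u|$ a.e.\ implies $\|v\|_E\le\|u\|_E$ (solidity);
\item $u_n\to u$ a.e.\ implies $\|u\|_E\le\liminf\|u_n\|_E$ (the Fatou property).
\end{enumerate}
Such a space is complete. In discrete time we also assume that $E$ contains the unit
impulses $\delta_n$. For a signal $u$ with values in a Hilbert space $H$, we write $|u|$
for its pointwise norm and $\|u\|_E$ for $\||u|\|_E$. We put
$\EE u(T)=\|\one_{[0,T)}u\|_2$, and $\Lloc$ is the space of signals for which this is
always finite. Thus $y\prec u$ means that $\EE y\le\EE u$.

An (operator-valued) \emph{system} is given by a transfer function $G$ with values in
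the bounded operators on a Hilbert space $H$; it is \emph{scalar} if $H=\CC$. In
continuous time $G$ is analytic and bounded on some right half-plane. In discrete time
it is analytic near $0$, and the variable $z$ stands for the unit delay. A system acts
causally on $\Lloc$. Its $L^2$ gain is $\|G\|_\infty$, the supremum norm on $\CC_+$ or on
the unit disc $\DD$, which is taken to be $\infty$ if $G$ has no bounded analytic
extension there. We write $\BB$ for the closed unit ball of scalar $H^\infty$ and $S_t$
for the delay by $t$. Finally we define
\begin{align*}
\gamma_E(G)&=\sup\{\|Gu\|_E:\ u\in\Lloc,\ \|u\|_E\le1\},\\
M(E)&=\sup\{\|y\|_E:\ y\prec u,\ u\in\Lloc,\ \|u\|_E\le1\},
\end{align*}
and call $G$ \emph{stable on $E$} if its gain $\gamma_E(G)$ is finite. Causality gives
$Gu\prec u$ whenever $\|G\|_\infty\le1$, and so
\begin{equation}\label{eq:easy}
\gamma_E(G)\le M(E)\,\|G\|_\infty .
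\end{equation}

\section{Stability on signal spaces in continuous time}\label{sec:cts}

In this section we show that scalar systems already exhaust the constant in
\eqref{eq:easy}. The first step is to turn a rectangular pulse into any later one with
the same energy.

\begin{lem}\label{lem:chirp}
Let $I,J\subset(0,\infty)$ be bounded intervals with $\sup I<\inf J$, and let $a,b>0$
satisfy $a^2|I|=b^2|J|>0$. For each $\epsilon>0$ there are $G\in\BB$ and $v\in L^2$ with
$|v|=a\one_I$ and $\||Gv|-b\one_J\|_2<\epsilon$.
\end{lem}

\begin{proof}
For $\lambda>0$ let $U_\lambda$ be convolution on $\RR$ with
$k_\lambda(t)=(\lambda/\pi)^{1/2}\ee^{-i\pi/4}\ee^{i\lambda t^2}$. This is the Fourier
multiplier $\ee^{-i\omega^2/4\lambda}$. Hence, as $\lambda\to\infty$, we have
$U_\lambda f\to f$ in $L^2$ for $f\in L^2$, and uniformly for $f\in C_c^\infty$.

Choose $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi=1$ on the difference
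set $J-I$. Let $G_\lambda$ be the Laplace transform of $\chi k_\lambda$. Completing the
square gives $|G_\lambda(i\omega)|=|(U_\lambda\chi)(\omega/2\lambda)|$, so that
$\|G_\lambda\|_\infty\to1$.

Let $\phi$ be the increasing affine map that takes the endpoints of $J$ to those of
$I$. Its slope is $c=b^2/a^2$. Comparing the terms in $t\tau$, we see that
\[
(t-\tau)^2=c^{-1}(\phi(t)-\tau)^2+p(t)+q(\tau)
\]
for some real polynomials $p$ and $q$. Put $v_\lambda=a\,\ee^{-i\lambda q}\one_I$. Then
\[
|(G_\lambda v_\lambda)(t)|=b\,|(U_{\lambda/c}\one_I)(\phi(t))|\qquad(t\in J),
\]
and this tends to $b$ in $L^2(J)$. The total energy of $G_\lambda v_\lambda$ is at most
$(1+o(1))\,b^2|J|$, so its energy outside $J$ tends to zero. Now take $v=v_\lambda$ and
$G=G_\lambda/\|G_\lambda\|_\infty$ with $\lambda$ large.
\end{proof}

Next, one system can imitate several others in different frequency bands.

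\begin{lem}\label{lem:bands}
Let $G_1,\dots,G_n\in\BB$, $v_1,\dots,v_n\in L^2$ and $\epsilon>0$. Then there are
$G\in\BB$ and $\omega_1,\dots,\omega_n\in\RR$ such that
$\|G(\ee^{i\omega_jt}v_j)-\ee^{i\omega_jt}G_jv_j\|_2<\epsilon$ for each $j$.
\end{lem}

\begin{proof}
For $R>0$ put $\omega_j=jR^2$ and
\[
F_R(s)=\sum_{j=1}^n\frac{R}{R+s-i\omega_j}\,G_j(s-i\omega_j).
\]
For each $s$ there is at most one $j$ with $|\imag s-\omega_j|<R^2/2$. Therefore
$\|F_R\|_\infty\le1+2n/R$, and
$|F_R(i\omega+i\omega_j)-G_j(i\omega)|\le(|\omega|+2n)/R$ for almost all $\omega$ with
$|\omega|\le R^2/2$. By Plancherel's theorem, $G=F_R/(1+2n/R)$ has the required
property when $R$ is large.
\end{proof}

We can now prove a converse to the energy inequality.

\begin{thm}\label{thm:envelope}
Let $u,y\in L^2(0,\infty)$ be non-negative. Then $y\prec u$ if and only if for each
$\epsilon>0$ there are $G\in\BB$ and $v\in L^2$ with $|v|=u$ and
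$\||Gv|-y\|_2<\epsilon$.
\end{thm}

\begin{proof}
The approximation property implies $y\prec u$, since $|Gv|\prec u$.

For the converse, note that the pairs $(u,y)$ with the approximation property form a
closed subset of $L^2\times L^2$, because each $G\in\BB$ is a contraction. Let
$y\prec u$. By truncating both functions at the same time we may suppose that they have
bounded support. Divide the half-line into cells of length $h$, and let $u_h$ and $y_h$
be the step functions whose values are the root mean squares of $u$ and $y$ on the
cells. Their cumulative energies are the piecewise linear interpolants of those of $u$
and $y$, so $y_h\prec u_h$. As $h\to0$ we have $u_h^2\to u^2$ and $y_h^2\to y^2$ in
$L^1$, and hence $u_h\to u$ and $S_{2h}y_h\to y$ in $L^2$. It is therefore enough to
treat the pair $(u_h,S_{2h}y_h)$.

Let $0=\sigma_0<\dots<\sigma_n=\|y_h\|_2^2$ be the values in $[0,\|y_h\|_2^2]$ taken by
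$(\EE u_h)^2$ or $(\EE y_h)^2$ at the ends of cells. For $1\le j\le n$ let $I_j$ and
$J_j$ be the open intervals on which these two functions, respectively, lie strictly
between $\sigma_{j-1}$ and $\sigma_j$. Each of these intervals lies in a single cell,
so $u_h\one_{I_j}$ and $y_h\one_{J_j}$ are rectangular pulses of equal energy. From
$y_h\prec u_h$ we get $\sup I_j\le\sup J_j<\inf(J_j+2h)$.

Lemma \ref{lem:chirp} gives $G_j\in\BB$ and $v_j$ with $|v_j|=u_h\one_{I_j}$, such that
$G_jv_j$ is within $\epsilon$ of a function of modulus $S_{2h}(y_h\one_{J_j})$. Let
$v_0$ be the part of $u_h$ outside $\bigcup I_j$, and let $G_0=0$. Apply Lemma
\ref{lem:bands} to these $n+1$ pairs and put $v=\sum_j\ee^{i\omega_jt}v_j$. The $I_j$
are disjoint, and so are the $J_j$. Hence $|v|=u_h$ and
$\||Gv|-S_{2h}y_h\|_2\le(2n+1)\epsilon$, where $n$ does not depend on $\epsilon$.
\end{proof}

This leads to the classification.

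\begin{thm}\label{thm:class}
For every signal space $E$ on $(0,\infty)$ we have
\begin{equation}\label{eq:KM}
\sup_{G\in\BB}\gamma_E(G)=M(E).
\end{equation}
Moreover, the following statements are equivalent:
\begin{enumerate}[(i)]
\item Every scalar $H^\infty$ system is stable on $E$.
\item Every operator-valued $H^\infty$ system is stable on $E$.
\item $M(E)<\infty$.
\item There is a monotone, subadditive, positively homogeneous functional $\Psi$ on the
non-negative functions on $(0,\infty)$, with values in $[0,\infty]$, such that $\|u\|_E$
is equivalent to $\Psi(\EE u)$ for $u\in\Lloc$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $K_0$ be the left side of \eqref{eq:KM}, so that $K_0\le M(E)$ by \eqref{eq:easy}.
Suppose that $y\prec u\in\Lloc$ and $\|u\|_E\le1$. By Theorem \ref{thm:envelope}, for
each $T$ there are $G_n\in\BB$ and $v_n$ with $|v_n|=\one_{[0,T)}|u|$ and
$|G_nv_n|\to\one_{[0,T)}|y|$ a.e. The Fatou property gives
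$\|\one_{[0,T)}y\|_E\le K_0$, and then $\|y\|_E\le K_0$. This proves \eqref{eq:KM}.

$(i)\implies(iii)$: The seminorm $\gamma_E$ is finite on the Banach space $H^\infty$,
and it is lower semicontinuous by the Fatou property. By Baire's theorem it is bounded
on $\BB$, and \eqref{eq:KM} applies.

The implications $(iv)\implies(iii)\implies(ii)\implies(i)$ follow from the definitions
and \eqref{eq:easy}.

$(iii)\implies(iv)$: The argument is a simple form of $K$-divisibility \cite{BK}. Define
\[
\Psi(f)=\inf\Big\{\sum_{j=1}^n\|v_j\|_E:\ n\ge1,\ v_j\in\Lloc,\
f\le\sum_{j=1}^n\EE v_j\Big\}.
\]
This functional has the stated properties, and $\Psi(\EE u)\le\|u\|_E$. Conversely,
suppose that $\EE u\le\phi:=\sum_j\EE v_j$. For $k\in\ZZ$ let $T_k$ be the first time at
which $\phi=2^k$, with $T_k=\infty$ if there is none. For $T_k<\infty$ put
\[
u^k=u\one_{[T_k,T_{k+1})},\qquad
\theta_{jk}=2^{1-k}\big(\EE v_j(T_k)-\EE v_j(T_{k-1})\big).
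\]
Then $u=\sum_ku^k$, $\|u^k\|_2\le2^{k+1}$ and $\sum_j\theta_{jk}=1$. Thus
$u=\sum_ju_j$, where $u_j=\sum_k\theta_{jk}u^k$, and
\[
\EE u_j(T)\le\sum_{k:\,T_k\le T}2^{k+1}\theta_{jk}\le4\,\EE v_j(T).
\]
It follows that $\|u\|_E\le4M(E)\sum_j\|v_j\|_E$, and so
$\|u\|_E\le4M(E)\Psi(\EE u)$.
\end{proof}

It remains to decide when the $H^\infty$ norm is also a lower bound for the gain.

\begin{thm}\label{thm:gain}
For a signal space $E$ on $(0,\infty)$ the following statements are equivalent:
\begin{enumerate}[(i)]
\item The scalar systems that are stable on $E$ are exactly those in $H^\infty$.
\item The same holds for operator-valued systems.
\item $M(E)<\infty$, and $\gamma_E(S_t)\ge1$ for every $t>0$.
\end{enumerate}
In this case every system satisfies
\begin{equation}\label{eq:twosided}
\|G\|_\infty\le\gamma_E(G)\le M(E)\|G\|_\infty .
\end{equation}
The identity $\gamma_E(G)=\|G\|_\infty$ holds for all scalar systems, or equivalently
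for all operator-valued systems, if and only if (iii) holds with $M(E)=1$.
\end{thm}

\begin{proof}
Clearly (ii) implies (i). If (i) holds, then $M(E)<\infty$ by Theorem \ref{thm:class}.
If also $\gamma_E(S_t)<1$ for some $t$, then $(1-\ee^{-st})^{-1}=\sum_n\ee^{-nst}$ is
stable on $E$ but is not in $H^\infty$. So (i) implies (iii).

Assume (iii), and let $G$ be stable on $E$. Take an input $v$ supported in $[0,L)$ with
$\|v\|_2=1$, and put $c=\|\one_{[0,L)}Gv\|_2$. Given $u\in E\cap\Lloc$, let $a_k$ be its
$L^2$ norm on $[kL,(k+1)L)$, and set
\[
u'=\sum_{k\ge0}\pm\,a_kS_{(k+1)L}v .
\]
Then $u'\prec u$. On $[(k+1)L,(k+2)L)$ the output $Gu'$ depends only on the terms with
index at most $k$. By the parallelogram law we can therefore choose the signs one after
another so that the $L^2$ norm of $Gu'$ on this interval is at least $ca_k$ for every
$k$. Then $cS_{2L}u\prec Gu'$, and hence
\[
c\,\|S_{2L}u\|_E\le M(E)^2\gamma_E(G)\|u\|_E .
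\]
Since $\gamma_E(S_{2L})\ge1$, we get $c\le M(E)^2\gamma_E(G)$. The supremum of $c$ over
$v$ and $L$ is the $L^2$ gain, so $\|G\|_\infty\le M(E)^2\gamma_E(G)$.

For scalar $G$ we apply this to $G^n$ and take $n$th roots, obtaining
$\|G\|_\infty\le\gamma_E(G)$. For operator-valued $G$ we apply the scalar result to
$\langle G(\cdot)x,x'\rangle$, where $x$ and $x'$ are unit vectors. This proves
\eqref{eq:twosided} and hence (ii). The last assertion now follows from \eqref{eq:KM}.
\end{proof}

\begin{rem}{\rm
(i) If $M(E)<\infty$, then $E\subset\Lloc$, so that no inputs were left out in the
definition of $\gamma_E$. Indeed, if $u\in E$ had infinite energy on $(0,T)$, then for
every $c$ we would have $c\one_{[T,T+1)}\prec\min(|u|,n)$ for large $n$. This would
force $\|\one_{[T,T+1)}\|_E=0$.

(ii) Suppose that $\gamma_E(G)\le C\|G\|_\infty$ for scalar time-invariant systems. By
\eqref{eq:KM}, any map $\mathcal N$ on $\Lloc$ with $\mathcal Nu\prec\gamma u$ for all
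$u$ satisfies $\|\mathcal Nu\|_E\le C\gamma\|u\|_E$. Thus $L^2$ gain estimates for causal
nonlinear or time-varying systems also transfer to $E$, with the same constant $C$.
}\end{rem}

\section{Stability on signal spaces in discrete time}\label{sec:disc}

\subsection{General results}

Lemma \ref{lem:bands} uses an unbounded supply of frequencies, and this is not
available in discrete time. To measure the effect, for a signal space $E$ on $\ZZ_+$ we
put
\[
M_N(E)=\sup\{\|\one_{[0,N)}y\|_E:\ y\prec u,\ \|u\|_E\le1\}.
\]
By the Fatou property, $M_N(E)$ increases to $M(E)$.

Suppose that $y\prec u$. Let $U_n=\EE u(n)^2$ and $Y_n=\EE y(n)^2$, and for $m,d\ge0$
define $c_{m,d}\ge0$ by letting $c_{m,d}^2$ be the length of
$[U_m,U_{m+1})\cap[Y_{m+d},Y_{m+d+1})$. Since $Y_{n+1}\le U_{n+1}$, we have
\begin{equation}\label{eq:transport}
\sum_dc_{m,d}^2\le|u_m|^2,\qquad\sum_{m+d=n}c_{m,d}^2=|y_n|^2 .
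\end{equation}
In words, an amount $c_{m,d}^2$ of energy enters at time $m$ and is delayed by $d$.

\begin{prop}\label{prop:sigma}
Let $\Sigma(z)=\mathop{\rm diag}(1,z,z^2,\dots)$, acting on $H=\ell^2$. For a signal
space $E$ on $\ZZ_+$, the number $M_N(E)$ is the largest gain over the time interval
$[0,N)$ of an operator-valued system with $\|G\|_\infty\le1$. It is attained by
$\Sigma$, and $\gamma_E(\Sigma)=M(E)$. Consequently the assertions of Theorem
\ref{thm:gain} about operator-valued systems hold in discrete time.
\end{prop}

\begin{proof}
By \eqref{eq:transport}, the input $x_m=(c_{m,d})_{d\ge0}$ has $|x|\le|u|$ and
$|\Sigma x|=|y|$. Together with $Gu\prec u$, this proves the statements about gains.
The proof of Theorem \ref{thm:gain} now applies, with $t$ and $L$ integers and with
$\gamma_E(\Sigma)=M(E)$ in place of Theorem \ref{thm:class}.
\end{proof}

A scalar system may act on scalar signals or on Hilbert-space valued ones, and so we
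put
\[
K_0(E)=\sup_{G\in\BB}\gamma_E(G),\qquad K(E)=\sup_{G\in\BB}\gamma_E(G\,I_{\ell^2}).
\]
Clearly $1\le K_0(E)\le K(E)\le M(E)$. By Krivine's form of Grothendieck's inequality
\cite[Thm.~1.f.14]{LT}, $K(E)$ is at most an absolute constant times $K_0(E)$. The Baire
argument used for Theorem \ref{thm:class} shows that both are finite exactly when all
scalar $H^\infty$ systems are stable on $E$.

Writing $f^{\circ n}$ for the $n$th iterate of $f$, we define the Ackermann functions
and the inverse Ackermann function by
\[
A_1(n)=2n,\qquad A_{r+1}(n)=A_r^{\circ n}(1),\qquad
\alpha(N)=\min\{r\ge1:A_r(r)\ge N\}.
\]
Thus $A_2(n)=2^n$, and $A_3(n)$ is a tower of $n$ twos. The number $A_r(n)$ is
non-decreasing in both arguments, and therefore
\begin{equation}\label{eq:ack}
A_r(A_r(r))\le A_r(A_{r+1}(r))=A_{r+1}(r+1).
\end{equation}

\begin{thm}\label{thm:discrete}
The following hold for signal spaces on $\ZZ_+$.
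\begin{enumerate}[(i)]
\item If $K_0(E)=1$, then $M(E)\le\sqrt\ee$.
\item There is an absolute constant $C$ such that, if $K>1$ and $K(E)\le K$, then
\[
M_N(E)\le\frac{C}{1-K^{-2}}\,K^{2\alpha(N)}\qquad\hbox{for all }N .
\]
\item For every $K>1$ there is a signal space $E$ with $K(E)\le K$, on which every
scalar system satisfies $\|G\|_\infty\le\gamma_E(G)\le K\|G\|_\infty$, and for which
\[
M_N(E)\ge\frac{1}{2K^{10}}\,K^{2\alpha(N)}\qquad\hbox{for all large }N .
\]
In particular, $\Sigma$ is not stable on this space.
\end{enumerate}
\end{thm}

The three parts are proved in the next three subsections. For the first two we fix $N$
and $y\prec u$, and give each packet of energy its own coordinate. Let $H$ have an
orthonormal basis $(e_{m,d})$, indexed by the pairs with $m+d<N$, and put
\begin{equation}\label{eq:packets}
x_m=\sum_{d<N-m}c_{m,d}\,e_{m,d},\qquad\hbox{so that}\quad|x|\le|u| .
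\end{equation}

\subsection{The contractive case}

\begin{proof}[Proof of Theorem \ref{thm:discrete}(i)]
All signals and operators in this proof are restricted to the time interval $[0,N)$. By
causality and solidity, this does not increase gains. Let
\[
R(z)=\frac{1+z}{1-z}=1+2z+2z^2+\cdots,\qquad F_t=\frac1{1+tR}\quad(t>0).
\]
Since $\re R>0$ on $\DD$, we have $F_t\in\BB$.

We first show that $F_t$ has gain at most one on Hilbert-space valued signals as well.
Let $w=F_tv$, and put $W_n=w_0+\dots+w_n$ and $W_{-1}=0$. Then
\[
w_n=W_n-W_{n-1},\qquad v_n=(1+t)W_n-(1-t)W_{n-1}.
\]
Starting from $W'_{-1}=0$, choose complex numbers $W_n'$ one after another with
$|W_n'|=|W_n|$ and $\re(W_n'\overline{W_{n-1}'})=\re\langle W_n,W_{n-1}\rangle$. The same
formulae then define scalar signals with $w'=F_tv'$, $|w'|=|w|$ and $|v'|=|v|$. Hence
$\|w\|_E\le\|v\|_E$.

Now let $Z$ be the operator on $H$-valued signals that acts on the coordinate $(m,d)$
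as the system $R(z^d)$ if $d\ge1$, and as the identity if $d=0$. As a block matrix
indexed by time, $Z$ is lower triangular and its diagonal blocks are $I_H$. Also
$Z+Z^*\ge0$, because $\re R>0$. We can therefore factorize
\[
\tfrac12(Z+Z^*)=(V_n^*V_m)_{0\le n,m<N},
\]
where the $V_n$ are isometries from $H$ into a finite-dimensional Hilbert space. With
$(Vw)_n=V_nw_n$, a comparison of entries gives $Z=V^*RV$. Thus
$V^*F_tV=I-tZ+O(t^2)$, and
\[
\ee^{-Z/2}=\lim_{j\to\infty}\big(V^*F_{1/(2j)}V\big)^j .
\]
None of $V$, $V^*$ and $F_t$ increases the $E$-norm, so neither does $\ee^{-Z/2}$.

Finally, $\ee^{-R(z^d)/2}=\ee^{-1/2}(1-z^d+\cdots)$ for $d\ge1$. So, for $x$ as in
\eqref{eq:packets}, the coordinate $(m,d)$ of $\ee^{-Z/2}x$ has modulus
$\ee^{-1/2}c_{m,d}$ at time $m+d$. The same is true when $d=0$. By
\eqref{eq:transport} we have $|y|\le\sqrt\ee\,|\ee^{-Z/2}x|$ on $[0,N)$, and hence
$M_N(E)\le\sqrt\ee$.
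\end{proof}

\subsection{Cascades and the upper bound}

A \emph{modulator} is a map $(Dw)_n=D(n)w_n$, where the $D(n)$ are contractions from
one Hilbert space to another. A \emph{list of length $k$} is a sequence
$\GG=(G_1,\dots,G_k)$ in $\BB$, and a \emph{cascade on $\GG$} is an operator
\[
\Gamma=D_kG_kD_{k-1}\cdots D_1G_1D_0,
\]
where the $D_i$ are modulators. We allow $k=0$. Every cascade is a causal contraction
on $\ell^2$, and it has gain at most $K(E)^k$ on $E$.

We say that $\GG$ \emph{reaches $d$ with amplitude $\eta>0$} if
$\Gamma\delta_0=\eta\delta_d$ for some cascade on $\GG$ in which all the signals are
scalar. Since the last modulator can be adjusted, it is enough to have
$|(\Gamma\delta_0)_d|\ge\eta$. The modulators may depend on $d$, and the problem is to
reach many delays with one short list.

\begin{lem}\label{lem:transfer}
Suppose that each integer in $[0,N)$ is reached with amplitude $\eta$ by one of
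finitely many lists, of lengths $k_1,\dots,k_n$. Then
$M_N(E)\le\eta^{-1}\sum_iK(E)^{k_i}$.
\end{lem}

\begin{proof}
Assign each $d<N$ to a list that reaches it. Let $x^i$ be the part of the signal
\eqref{eq:packets} formed by the coordinates $(m,d)$ for which $d$ is assigned to the
$i$th list. On such a coordinate use the modulators that reach $d$, delayed by $m$.
Together these form diagonal modulators on $H$, and so we obtain a single cascade
$\Gamma_i$ on the $i$th list which takes $c_{m,d}\delta_me_{m,d}$ to
$\eta c_{m,d}\delta_{m+d}e_{m,d}$ for all these coordinates. By \eqref{eq:transport},
$\eta^2|y|^2=\sum_i|\Gamma_ix^i|^2$ on $[0,N)$. Hence
$\eta\|\one_{[0,N)}y\|_E\le\sum_i\|\Gamma_ix^i\|_E\le\sum_iK(E)^{k_i}\|u\|_E$.
\end{proof}

We shall use Kahane's ultraflat polynomials.

\begin{prop}\label{prop:kahane}
{\rm (\cite{kahane}; see also \cite{BB}.)} For each integer $W\ge2$ there is a
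polynomial of degree $W-1$, with all its coefficients of modulus one, whose modulus on
the unit circle is $(1+O(W^{-1/17}\sqrt{\log W}))\sqrt W$, uniformly.
\end{prop}

Consequently there is an integer $m_1\ge4$ such that, for each $W\ge m_1^{20}$, the
ball $\BB$ contains a polynomial $Q_W$ of degree $W-1$ whose coefficients all have
modulus $(1-W^{-1/20})W^{-1/2}$. The next lemma is a substitute for Lemma
\ref{lem:bands}. It merges many lists into one, at the cost of two more filters.

\begin{lem}\label{lem:merge}
Let $m\ge m_1$, $1\le k\le m$ and $0\le a<b$ be integers, and put $W=m^{20}$. Suppose
that each integer in $[a,b)$ is reached with amplitude $\eta$ by one of $m$ lists of
length $k$. Then one list of length $k+2$ reaches every integer in $[(a+1)W,(b+1)W)$
with amplitude $(1-1/m)^4\eta$.
\end{lem}

\begin{proof}
First, suppose that $(G_1,\dots,G_k)$ reaches $q$ with amplitude $\eta$, and let
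$0\le j<m$. Consider the list
\[
\big(G_1(z^m),\dots,G_{k-1}(z^m),\,z^jG_k(z^m)\big).
\]
Hold each value of each modulator for $m$ steps, and delay the last modulator by $j$.
The resulting cascade takes $\one_{[0,m)}$ to $\eta\one_{[p,p+m)}$, where $p=qm+j$. In
this way we obtain $m^2$ lists, one of which performs this task for any given integer
$p\in[am,bm)$. We label them $(G_1^\zeta,\dots,G_k^\zeta)$, where $\zeta$ runs through
the solutions of $\zeta^{m^2}=1$.

Second, we place these lists in different frequency bands. The polynomials
\[
B_\zeta(z)=\Big(\frac1{m^2}\sum_{l=0}^{m^2-1}(z/\zeta)^l\Big)^2
\]
have degree less than $2m^2$. They satisfy $B_\zeta(\zeta)=1$ and $B_{\zeta'}(\zeta)=0$
for $\zeta'\ne\zeta$, and $\sum_\zeta|B_\zeta|=1$ on the unit circle. With $L=m^{19}$ it
follows that
\[
\widetilde G_i(z):=\sum_\zeta B_\zeta(z)\,G_i^\zeta(z^L)\in\BB\qquad(1\le i\le k).
\]
Fix $\zeta$, and say that a signal $v$ \emph{carries $w$ with margin $\rho_0$} if
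\[
v_{qL+\rho}=\zeta^{-\rho}w_q\qquad\hbox{for all }q\ge0\hbox{ and }\rho_0\le\rho<L .
\]
In that case $(B_{\zeta'}v)_{qL+\rho}=B_{\zeta'}(\zeta)\zeta^{-\rho}w_q$ for
$\rho_0+2m^2\le\rho<L$. A function of $z^L$ acts separately on each residue class
modulo $L$. Therefore $\widetilde G_iv$ carries $G_i^\zeta w$ with margin
$\rho_0+2m^2$. Also, any scalar modulator can be applied to $w$, with no change of
margin, by holding its values for $L$ steps and applying it to $v$.

Third, we show that $(Q_W,\widetilde G_1,\dots,\widetilde G_k,Q_W)$ is the required
list. The coefficients of $Q_W$ have modulus $\kappa=(1-1/m)W^{-1/2}$. Write the given
delay as $d=W+pL+\rho'$, where $0\le\rho'<L$. Then $p\in[am,bm)$, and we choose the
label $\zeta$ that serves $p$. A modulator turns $Q_W\delta_0$ into a signal that
carries $\kappa\one_{[0,m)}$ with margin $0$. The $k$ middle filters, with their
modulators, turn this into a signal that carries $\eta\kappa\one_{[p,p+m)}$ with margin
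$2km^2$. This signal has modulus $\eta\kappa$ at the times
\[
n=qL+\rho,\qquad p+1\le q<p+m,\quad2km^2\le\rho<L .
\]
There are $(m-1)(L-2km^2)\ge(1-1/m)^2W$ such times, and each has $0\le d-n<W$. We apply
a modulator that keeps only these times, with phases chosen so that their contributions
through the last filter $Q_W$ are all positive at time $d$. The output at time $d$ is
then at least $\eta\kappa^2(1-1/m)^2W=(1-1/m)^4\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}(ii)]
Put $m_{r+1}=m_r^2$, $\eta_1=2^{-44}$ and $\eta_{r+1}=(1-1/m_{r+1})^4\eta_r$. Then
$\eta:=\inf_r\eta_r>0$. We prove the following claim by induction on $r$.

\smallskip
\emph{For each integer $m\ge m_r$, one list of length $2r$ reaches every integer in
$[m^{42},A_r(m)^{42})$ with amplitude $\eta_r$.}
\smallskip

For $r=1$ take the list $(Q_W,Q_W)$ with $W=(2m)^{42}$. If $m^{42}\le d<W$, then by
aligning phases we obtain the amplitude $(1-W^{-1/20})^2(d+1)/W\ge2^{-44}$.

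Suppose that the claim holds for $r$. Let $m\ge m_{r+1}$ and
$n=\lfloor\sqrt m\rfloor\ge m_r$. Apply the claim with the $m$ parameters
$n,A_r(n),\dots,A_r^{\circ(m-1)}(n)$. Since $A_r^{\circ m}(n)\ge A_{r+1}(m)$, the
resulting lists between them reach all of $[n^{42},A_{r+1}(m)^{42})$. We have $2r\le m$
and $(n^{42}+1)m^{20}\le m^{42}$, so Lemma \ref{lem:merge} gives the claim for $r+1$.

For $r\ge2$ we have $A_r(m_r)\ge2^{m_r}\ge m_{r+1}$, and also $A_r(m_r)\ge A_r(r)$.
Hence the lists given by the claim for $m=m_r$ and $2\le r\le\alpha(N)$ between them
reach every $d$ with $m_2^{42}\le d<N$. Each smaller $d$ is reached by the list $(z^d)$.
Lemma \ref{lem:transfer} now gives
\[
M_N(E)\le\eta^{-1}\Big(m_2^{42}K+\sum_{r=2}^{\alpha(N)}K^{2r}\Big),
\]
and the result follows with $C=m_2^{42}/\eta$.
\end{proof}

\subsection{The lower bound}

We now show that no list can do essentially better than those just constructed. For a
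list $\GG$ and integers $d\ge0$ and $\ell\ge1$, put
\[
\Phi_d^\ell(\GG)=\sup_\Gamma\big\|\one_{(d-\ell,d]}\,\Gamma\,\one_{[0,\ell)}\big\|,
\qquad\Phi_d(\GG)=\Phi_d^1(\GG).
\]
Here the norm is the operator norm on $\ell^2$, and the supremum is over all cascades
on $\GG$, with arbitrary Hilbert spaces. Thus $\Phi_d\le\Phi_d^\ell\le1$. By translating
the modulators we see that $|(\Gamma\delta_p)_{p+d}|\le\Phi_d(\GG)$ for every $p\ge0$
and every cascade on $\GG$ with scalar input.

\begin{lem}\label{lem:hard}
For all integers $r\ge0$ and $\ell\ge1$ there is a probability measure $\mu$ on the
integers in $[0,A_{r+2}(16\ell^3))$ such that
$\sum_d\mu(d)\Phi_d(\GG)\le2/\ell$ for every list $\GG$ of length at most $2r$.
\end{lem}

\begin{proof}
Define $f_0(\ell)=2\ell$. For $r\ge1$ define $f_r(\ell)=a_{\ell^3}$, where $a_0=\ell$
and $a_{j+1}=f_{r-1}(2a_j)$. By induction $f_r(\ell)\ge2\ell$, so the $a_j$ increase. We
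first show that there is a probability measure $\mu$ on $[0,f_r(\ell))$ such that
\begin{equation}\label{eq:hard}
\sum_d\mu(d)\,\Phi_d^\ell(\GG)\le4/\ell\qquad\hbox{for every list of length }2r .
\end{equation}
For $r=0$ take the point mass at $2\ell-1$. The sum is then zero, since a modulator has
no memory.

Let $r\ge1$. For $0\le j<\ell^3$ let $\mu_j$ be the measure for the parameters $r-1$
and $2a_j$, which is supported in $[0,a_{j+1})$. Put $\mu=\ell^{-3}\sum_j\mu_j$. Given
$\GG$, let $\GG'=(G_2,\dots,G_{2r-1})$. Let $\nu_j$ and $\nu_j'$ be the sums of the
squared moduli of the Taylor coefficients of $G_1$ and $G_{2r}$, respectively, with
indices in $[a_j,a_{j+1})$. Then $\sum_j\nu_j\le1$ and $\sum_j\nu_j'\le1$.

Fix $j$ and $d<a_{j+1}$. A cascade on $\GG$ has the form
$\Gamma=D_{2r}G_{2r}\Gamma'G_1D_0$, where $\Gamma'$ is a cascade on $\GG'$. By causality,
\[
\big\|\one_{(d-\ell,d]}\Gamma\one_{[0,\ell)}\big\|\le\|Y\Gamma'X\|,
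\]
where $X=\one_{[0,d]}G_1\one_{[0,\ell)}$ and $Y=\one_{(d-\ell,d]}G_{2r}$ are
contractions. The scalar matrix of $X-\one_{[0,2a_j)}X$ has at most $\ell$ non-zero
columns. Since $\ell\le a_j$, it involves only the coefficients of $G_1$ with indices in
$[a_j,a_{j+1})$. Its Hilbert--Schmidt norm is therefore at most $(\ell\nu_j)^{1/2}$, and
this also bounds its operator norm on Hilbert-space valued signals. The same argument
with rows shows that $\|Y-Y\one_{(d-2a_j,d]}\|\le(\ell\nu_j')^{1/2}$. Consequently
\[
\Phi_d^\ell(\GG)\le\Phi_d^{2a_j}(\GG')+(\ell\nu_j)^{1/2}+(\ell\nu_j')^{1/2}.
\]
Integrate with respect to $\mu_j$ and average over $j$. The first term contributes at
most $4/(2\ell)$, by the inductive hypothesis. Each of the others contributes at most
$(\ell/\ell^3)^{1/2}=1/\ell$, by the Cauchy--Schwarz inequality. This proves
\eqref{eq:hard}.

We use \eqref{eq:hard} with $2\ell$ in place of $\ell$, extending shorter lists by
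copies of the constant function $1$. It remains to estimate $g_r(\ell):=f_r(2\ell)$,
which satisfies $g_0(\ell)=4\ell$ and $g_r(\ell)=g_{r-1}^{\circ8\ell^3}(2\ell)$. With
$\beta(\ell)=16\ell^3$, we claim that $\beta(g_r(\ell))\le A_{r+2}(\beta(\ell))$ for all
$\ell$. For $r=0$ this says that $64\beta\le2^\beta$, which holds as $\beta\ge16$. For
$r\ge1$ we have $\beta(2\ell)\le2^{8\ell^3}\le A_{r+1}^{\circ8\ell^3}(1)$, so the claim
for $r-1$ gives
\[
\beta(g_r(\ell))\le A_{r+1}^{\circ8\ell^3}(\beta(2\ell))
\le A_{r+1}^{\circ16\ell^3}(1)=A_{r+2}(\beta(\ell)).
\]
In particular $g_r(\ell)\le A_{r+2}(16\ell^3)$.
\end{proof}

The next result converts such measures into a signal space.

\begin{prop}\label{prop:build}
Let $K\ge1$. For $r\ge r_0$ let $n_r$ be positive integers with $n_{r+1}\ge2n_r$, and let
$\mu_r$ be a probability measure on the integers in $[0,n_r)$. Suppose that
\[
\sum_d\mu_r(d)\,\Phi_d(\GG)\le\theta_rK^k
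\]
for every $k\ge0$ and every list $\GG$ of length $k$. Then there is a signal space $E$
such that $K(E)\le K$, every scalar system satisfies $\gamma_E(G)\ge\|G\|_\infty$, and
\[
M_N(E)\ge(\theta_r+1/n_r)^{-1}\qquad\hbox{whenever }r\ge r_0\hbox{ and }
N\ge((2n_r)!)^2 .
\]
\end{prop}

\begin{proof}
For $0\le d<n_r$ put $b_{r,d}=(n_r+d)!$ and $p_{r,d}=b_{r,d}^2$. The time intervals
$[p_{r,d},p_{r,d}+d]$ are disjoint, and they occur in the lexicographic order of
$(r,d)$. Define
\[
\lambda_r(w)=\sum_{d<n_r}\frac{\mu_r(d)^{1/2}}{b_{r,d}}\,|w_{p_{r,d}+d}|,\qquad
\|w\|_*^2=\sum_{n\ge0}\frac{|w_n|^2}{(n+1)^2},
\]
and
\[
\|w\|_E=\max\Big(\|w\|_*,\ \sup_{r,k,\Gamma}K^{-k}\lambda_r(\Gamma w)\Big),
\]
where $\Gamma$ runs through all cascades on lists of length $k$. Note that
\begin{equation}\label{eq:lambda}
\lambda_r(\Gamma w)\le\|w\|_2/n_r!\,,
\end{equation}
so the impulses have finite norm. Each $\lambda_r(\Gamma w)$ is a seminorm that depends
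on finitely many values of $w$, and this gives the Fatou property. Modulators can be
absorbed into $\Gamma$. Hence $E$ is solid, and the same formula gives $\||w|\|_E$ for
a Hilbert-space valued $w$, because $w$ and $|w|$ are obtained from each other by
modulators.

If $G\in\BB$, then $\Gamma G$ is a cascade on a list of length $k+1$. Also
$\|Gw\|_*\le\|w\|_*$ by summation by parts, since $Gw\prec w$ and the weight decreases.
Thus $K(E)\le K$. Next, if a scalar system has finite gain $\gamma$ on $E$, then
$\|G^n\delta_0\|_*\le\gamma^n\|\delta_0\|_E$ for all $n$. By the Cauchy--Schwarz
inequality, the Taylor series of $G$ converges on $\DD$, and $|G(z)|^n\le C_z\gamma^n$
there, with $C_z$ independent of $n$. So $\|G\|_\infty\le\gamma$.

Now fix $r$, and put
\[
u=\sum_{d<n_r}\mu_r(d)^{1/2}b_{r,d}\,\delta_{p_{r,d}},\qquad
y=\sum_{d<n_r}\mu_r(d)^{1/2}b_{r,d}\,\delta_{p_{r,d}+d}.
\]
Then $y\prec u$, the support of $y$ lies in $[0,((2n_r)!)^2)$, and
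$\|y\|_E\ge\lambda_r(y)=1$. It remains to show that $\|u\|_E\le\theta_r+1/n_r$.

Clearly $\|u\|_*\le1/n_r!\le1/n_r$. Let $\Gamma$ be a cascade on a list $\GG$ of length
$k$. If $r'<r$, then $\lambda_{r'}(\Gamma u)=0$ by causality. If $r'>r$, then
\eqref{eq:lambda} gives $\lambda_{r'}(\Gamma u)\le(2n_r-1)!/(2n_r)!\le1/n_r$. Finally,
the output at time $p_{r,d}+d$ depends only on the impulses of $u$ with index $d'\le d$,
and $b_{r,d'}/b_{r,d}\le(n_r+1)^{d'-d}$. Therefore
\begin{align*}
\lambda_r(\Gamma u)
&\le\sum_d\mu_r(d)\Phi_d(\GG)
+\sum_{l\ge1}(n_r+1)^{-l}\sum_{d\ge l}\big(\mu_r(d)\mu_r(d-l)\big)^{1/2}\\
&\le\theta_rK^k+1/n_r ,
\end{align*}
as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:discrete}(iii)]
Let $n_r=A_{r+3}(r+3)$, so that $n_{r+1}\ge2n_r$ by \eqref{eq:ack}. Let $\mu_r$ be the
measure of Lemma \ref{lem:hard} with $\ell=r!$. For large $r$ we have
$16(r!)^3\le A_3(r)\le A_{r+2}(r+2)$, and so $\mu_r$ is supported in $[0,n_r)$, again by
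\eqref{eq:ack}. Also for large $r$, both $2/r!$ and $1/n_r$ are at most $K^{-2r}$.

For such $r$ the hypothesis of Proposition \ref{prop:build} holds with
$\theta_r=K^{-2r}$. For $k\le2r$ this follows from Lemma \ref{lem:hard}, and for $k>2r$
from $\Phi_d\le1$. The resulting space has $M_N(E)\ge\frac12K^{2r}$ whenever
$N\ge((2n_r)!)^2$. For large $r$,
\[
((2n_r)!)^2\le A_3(n_r)\le A_{r+3}(n_r)\le A_{r+4}(r+4).
\]
If $r=\alpha(N)-5$, then $A_{r+4}(r+4)<N$, and the stated lower bound follows for large
$N$. Thus $M(E)=\infty$, and $\Sigma$ is unstable by Proposition \ref{prop:sigma}.
\end{proof}

\section{Examples}

The first four examples are in continuous time. In checking Theorem \ref{thm:gain}(iii)
it is useful to note that, if $M(E)<\infty$ and $\gamma_E(S_t)<1$ for some $t$, then
$\|S_\tau u\|_E$ decays exponentially in $\tau$ for every $u\in E$.

\begin{ex}{\rm
Let $E=L^2(0,\infty,w(t)\,dt)$, where $w$ is positive and non-increasing. Then $w$ is a
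mixture of the functions $\one_{[0,T)}$ with $0<T\le\infty$, so $M(E)=1$. If $w$ is not
$O(\ee^{-\epsilon t})$ for any $\epsilon>0$, then $\gamma_E(G)=\|G\|_\infty$ for every
system. This covers every finite-valued weight
$w(t)=2\pi\int_0^\infty\ee^{-2xt}\,d\nu(x)$ for which $0$ lies in the support of $\nu$.
We thus recover the time-domain form of \cite[Thm.~2.2]{AP}, with no doubling or
surjectivity hypothesis.
}\end{ex}

\begin{ex}{\rm
The norms
\[
\sup_{T>0}\Big(\frac1{1+T}\int_0^T|u|^2\Big)^{1/2}\quad\hbox{and}\quad
\Big(\int_0^\infty\Big(\frac1T\int_0^T|u|^2\Big)^{p/2}dT\Big)^{1/p}
\]
have $M(E)=1$, where $2<p<\infty$. In both cases $\|\one_{[\tau,\tau+1)}\|_E$ decays
only as a power of $\tau$. So on these spaces too the gain of every operator-valued
system is its $H^\infty$ norm.
}\end{ex}

\begin{ex}{\rm
Suppose that delays do not make signals small, in the sense that
$\|S_tu\|_E\ge c\|u\|_E$ for some $c>0$, all $t$ and all measurable $u$. If every scalar
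$H^\infty$ system is stable on $E$, then $E=L^2$ with an equivalent norm. Indeed, if $u$
and $v$ are supported in $(0,T)$ and have the same finite energy, then $S_Tv\prec u$, so
$c\|v\|_E\le M(E)\|u\|_E$. Hence the two norms are equivalent on $L^2$ functions of
bounded support, and the Fatou property extends this to all functions. In particular
there is no other rearrangement-invariant example, and no space containing the constant
signal has both properties.
}\end{ex}

\begin{ex}{\rm
Let $A$ be a bounded operator on a Hilbert space, let $h\ge0$, and let $P$ and $Q$ be
polynomials with $\deg P>\deg Q$. Suppose that $E$ satisfies Theorem
\ref{thm:gain}(iii). By that theorem and \cite[Thm.~3.2]{AP}, the delay system
$(P(s)I+Q(s)\ee^{-sh}A)^{-1}$ is stable on $E$ if and only if
$P(s)+\lambda Q(s)\ee^{-sh}\ne0$ whenever $\re s\ge0$ and $\lambda\in\sigma(A)$. The set
of stabilizing delays is therefore the same on all these spaces, and when $M(E)=1$ so
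is the gain.
}\end{ex}

\begin{ex}{\rm
Finally we show that the constant $\sqrt\ee=1.648\ldots$ in Theorem
\ref{thm:discrete}(i) is within two per cent of the best possible. Let
$G_i(z)=a_i+b_iz+\cdots$ be the members of a list, and put $a=\prod_i|a_i|$. Then
$\Phi_0\le a$ and $\Phi_1\le b:=\sum_i|b_i|\prod_{j\ne i}|a_j|$. By rotating the variable
and the values of each $G_i$ we can make $a_i$ and $b_i$ non-negative. The product of
the rotated functions is then $a+bz+\cdots\in\BB$, so $b\le1-a^2$ by the Schwarz--Pick
lemma.

Let $g=(\sqrt5-1)/2$, and let $\mu$ have masses $2g/(1+2g)$ and $1/(1+2g)$ at $0$ and
$1$. For every list,
\[
\sum_d\mu(d)\Phi_d\le\frac{2ga+1-a^2}{1+2g}\le\frac{1+g^2}{1+2g}=g .
\]
Proposition \ref{prop:build}, with $K=1$, $\mu_r=\mu$ and $n_r=2^r$ for $r\ge1$, gives a
space on $\ZZ_+$ on which every scalar system has gain exactly $\|G\|_\infty$, while
$\gamma_E(\Sigma)\ge1/g=1.618\ldots$. By Theorem \ref{thm:gain}, no such gap between
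scalar and operator-valued systems can occur in continuous time. We have not determined
the best constant between these two values.
}\end{ex}

\end{document}
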